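# Motion Planning for Hybrid Dynamical Systems without Inflation: A Sharp Worst-Case Dimension Threshold for HyRRT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The completeness guarantee for the hybrid motion planner HyRRT requires either positive clearance or an inflation of the flow and jump sets. We ask how far HyRRT, run on the original system, can follow plans that must stay on sets of lower dimension. We consider families of plans with finitely many stages, the first of which contains a root and tolerates perturbations of the state. A stage that need not tolerate them has cost $d/s-1$, where an extension spreads its end state over $s$ dimensions and the sampler spreads over $d$. Let $\sigma$ be the largest total cost of consecutive such stages. We prove that the probability of failure after $k$ iterations is at most $a\exp(-bk^{1-\sigma})$ if $\sigma<1$, and at most $ak^{-b}$ if $\sigma=1$. For every sequence of integer dimensions $1\le s_i<d=n$, we construct a smooth system in $\mathbb R^n$ that attains the exponent $1-\sigma$ if $\sigma\le1$, and on which HyRRT fails forever with positive probability if $\sigma>1$. For a point robot on a rail, we find the exact maximal flow duration above which HyRRT is complete.

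## 1 Introduction

Motion plans for hybrid systems often pass through sets with empty interior. A jump may place the state on a contact surface, and the next flow or jump may be possible only from that surface. A state slightly off the surface is then useless to the planner.

The HyRRT algorithm of Wang and Sanfelice [1] grows a search tree by drawing a random state, selecting the nearest vertex, and extending it by a random flow or jump. Its analysis builds on that of kinodynamic RRT by Kleinbort et al. [2]. Both arguments require every vertex near a reference plan to be able to continue along it. To arrange this, the flow and jump sets are inflated in [1], so the returned plan solves the inflated system and need not solve the given one. The guarantee for HySST [3] also uses inflation, and that for HyRRT-Connect [4] is derived from [1].

Other planners handle constraints of lower dimension by sampling on them or projecting onto them [5, 6]. Known negative results concern best-input extension with a fixed time step [7] and cost-based pruning [8]. To our knowledge, no earlier result determines when ordinary nearest-neighbor selection with random inputs can follow a set that the sampler never hits.

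The difficulty is that useful and useless vertices can be arbitrarily close, so the probability of selecting a useful one may tend to zero. We show that this loss is governed by one number, the *deficit* $\sigma$.

1. If the problem admits a corridor of plans (Definition 1) with $\sigma\le1$, then HyRRT is probabilistically complete for the original system, whatever the dynamics do outside the corridor (Theorem 1). The covering-ball arguments of [1, 2] belong to the case $\sigma=0$.
2. For full-dimensional samplers, neither the threshold nor the exponent $1-\sigma$ can be improved for any sequence of integer dimensions between $1$ and $n-1$ (Theorem 2).
3. On one fixed system, completeness can depend on the maximal flow duration in the input library (Theorem 3).

For example, suppose that each extension spreads over a hypersurface in $\mathbb R^n$. Then $n-1$ consecutive stages on hypersurfaces can always be traversed, while $n$ stages can defeat the planner.

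The condition $\sigma\le 1$ is sharp in the worst case, but it is not necessary for each individual system. It requires a robust first stage. Deterministic jumps into a nonrobust stage are covered only under the conditions in Definition 3.

Section 2 recalls the planner, and Section 3 poses the problem. Section 4 establishes completeness, Section 5 establishes sharpness, and Section 6 solves the running example. The longer proofs of lemmas are in the appendices.

## 2 Notation and Preliminaries

### 2.1 Notation

We write $\mathbb B$ for the closed Euclidean unit ball, $e_1,\dots,e_n$ for the standard basis, and $Q:=[-1,1]^n$. A vertex is said to lie in a set if its state does. The smooth function
$$\zeta(w):=\operatorname{sign}(w)\,e^{1-1/|w|},\qquad \zeta(0):=0,$$
acts on vectors coordinatewise.

### 2.2 Preliminaries

We consider hybrid systems in the framework of [9],
$$\dot x=f(x,u)\quad (x,u)\in C,\qquad\qquad x^+=g(x,u)\quad (x,u)\in D,$$
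with $x\in\mathbb R^n$ and $C$ closed. The projections of $C,D$ onto the state space are $C',D'$, and those onto the input space are $U_C,U_D$.

A *motion plan* is a solution pair that starts in $X_0$, ends in $X_f$, and avoids the unsafe set $X_u$. It has *positive safety clearance* if its end states are interior to $X_0$ and $X_f$ and it keeps a positive distance from $X_u$.

HyRRT starts from finitely many roots in $X_0$, on which we condition throughout. Each iteration uses fresh randomness and proceeds as follows.

**Step 1:** Choose a regime $\star\in\{c,d\}$ with probability $p_\star>0$, and draw a sample from a probability measure $\mu_\star$.

**Step 2** (`nearest_neighbor`)**:** Among the vertices in a constraint set $X_\star$, select the one nearest to the sample. Ties go to the oldest vertex, with the roots in a fixed order. If $X_\star$ contains no vertex, the iteration is idle.

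**Step 3** (`new_state`)**:** From the selected vertex, simulate a flow or a jump, tossing a coin if both are possible. The input is constant and uniformly random. A flow has a uniformly random duration in $[0,T_{\max}]$ and stops early if it would leave $C$. If the result is nontrivial and avoids $X_u$, add its end state as a child.

The *standard settings* are $X_c=C'$, $X_d=D'$, and $\mu_c,\mu_d$ uniform on $C',D'$. Section 4 allows any finite number of regimes with arbitrary Borel $X_\star$ and $\mu_\star$.

Let $P(x,A)$ be the probability that Step 3, applied at $x$, adds a vertex in $A$. We assume that $P$ is a Borel kernel. Let $F(k)$ be the probability that no vertex lies in $X_f$ after $k$ iterations. A vertex in $X_f$ yields a motion plan by concatenation, and HyRRT is *probabilistically complete* if $F(k)\to0$.

We use the following standard tail bound.

**Lemma 1.** *Let $Z_k\in\{0,1\}$ be a finite sequence adapted to a filtration $(\mathcal G_k)$, and let $h_k:=\operatorname{Prob}(Z_k=1\mid\mathcal G_{k-1})$. For $\lambda>0$,*
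$$\operatorname{Prob}\Big(\sum h_k\ge\lambda,\ \sum Z_k<\lambda/4\Big)\le e^{-\lambda/4}.$$

*Proof.* Since $\mathbb E[e^{-Z_k}\mid\mathcal G_{k-1}]\le e^{-h_k/2}$, the variable $\exp\sum(h_k/2-Z_k)$ has mean at most one. Apply Markov's inequality. ∎

## 3 Problem Statement

**Problem 1.** Suppose that a sequence of random extensions reaches $X_f$ with positive probability, but must pass through sets of lower dimension. Determine which dimensions guarantee that HyRRT is probabilistically complete without inflation, and at what rate.

**Example 1 (Point robot on a rail).** Let $1\le s<n$ and $x=(y,z)\in\mathbb R^s\times\mathbb R^{n-s}$. The rail
$$\Gamma:=[-1,2]\times[-1,1]^{s-1}\times\{0\}$$
leads out of the room $Q$. The robot starts in $Q_0:=Q-3e_1$. Its input is
$$u=(v,w,\theta)\in U:=[-1,1]^s\times[-1,1]^{n-s}\times([-2,-1]\cup[1,2]).$$
Set $C:=(Q\cup\Gamma)\times U$, $D:=Q_0\times U$, $f(x,u):=(v,0)$, and
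$$g(x,u):=\begin{cases}\big(\tfrac{v_1-1}{2},v_2,\dots,v_s,0\big)&\theta>0,\\ (v,\zeta(w))&\theta<0.\end{cases}$$
A jump places the robot either on the rear part of the rail or somewhere in the room. Let $X_0:=Q_0$, $X_f:=\{x:y_1>1\}$, and $X_u:=\emptyset$.

One jump followed by one constant-input flow gives a motion plan with positive safety clearance. However, only vertices with $z=0$ can lead to $X_f$. We return to this example in Section 6.

## 4 Probabilistic Completeness Analysis

### 4.1 Corridors and Their Deficit

**Definition 1 (Corridor).** A corridor of length $L\ge1$ consists of Borel sets $A_0,\dots,A_L$ and $B_0,\dots,B_{L-1}$, regimes $\star_0,\dots,\star_{L-1}$, Borel probability kernels $\kappa_i$ from $B_{i-1}$ to $A_i$, and constants $p\in(0,1)$, $M\ge1$, $\rho>0$. We require that $A_0$ contains a root, $A_L\subset X_f$, $A_i\subset X_{\star_i}$ for $i<L$, and
$$P(x,\cdot)\ge p\,\kappa_i(x,\cdot)\qquad\forall x\in B_{i-1},\ 1\le i\le L.\tag{1}$$
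Each stage $i<L$ is designated as thick or thin, and stage $0$ is thick.

1. A *thick* stage satisfies $B_i\supset X_{\star_i}\cap(A_i+2\rho\mathbb B)$ and $\mu_{\star_i}(y+\rho\mathbb B)\ge p$ for all $y\in A_i$.
2. A *thin* stage of type $(s_i,d_i)$, where $0<s_i\le d_i$, satisfies $B_i=A_i$ and
$$\mu_{\star_i}(y+r\mathbb B)\ge p\,r^{d_i}\qquad\forall y\in A_i,\ r\in(0,1],\tag{2}$$
$$\kappa_i(x,y+r\mathbb B)\le M r^{s_i}\qquad\forall x\in B_{i-1},\ y\in\mathbb R^n,\ r>0.\tag{3}$$

**Definition 2 (Deficit).** Set $\sigma_i:=0$ at thick stages and
$$\sigma_i:=\sigma_{i-1}+\frac{d_i}{s_i}-1$$
at thin stages. The deficit of the corridor is $\sigma:=\max_{i<L}\sigma_i$.

**Remark 1.** Thickness is relative to $X_\star$. A stage on a guard can therefore be thick when $X_d=D'$, even if $D'$ has no interior.

Condition (3) is the classical Frostman condition. Suppose that the end state is a $C^1$ function of the initial state and the random parameters, and that its derivative in the parameters has rank $s_i$ at some point. Then the image of the uniform law on a small parameter cube satisfies (3) for nearby initial states. To see this, freeze all but $s_i$ parameters, chosen so that the map is bi-Lipschitz in them, and integrate over the frozen ones. ▲

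A jump that does not depend on the input violates (3). It can still inherit randomness from the extension that reached the guard.

**Definition 3 (Reset stage).** A thin stage $i$ of a corridor is exempt from (3), and is called a reset stage, if the following hold:

1. Stage $i-1$ is thin, satisfies (3), and has $\sigma_{i-1}=0$.
2. The distance $\Delta_i$ between $A_{i-1}$ and $A_i$ is positive.
3. There is a Borel map $\gamma:A_{i-1}\to A_i$ such that $P(x,\cdot)$ is concentrated at $\gamma(x)$ for all $x\in A_{i-1}$.
4. $\kappa_{i-1}(x,\gamma^{-1}(y+r\mathbb B))\le Mr^{s_i}$ for all $x\in B_{i-2}$, $y\in\mathbb R^n$, and $r>0$.

### 4.2 Probabilistic Completeness Guarantee

**Theorem 1.** *Suppose that the problem has a corridor, possibly with reset stages, whose deficit satisfies $\sigma\le1$. Then HyRRT is probabilistically complete. Moreover, there are $a,b>0$ such that, for all $k\ge1$,*
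$$F(k)\le\begin{cases}a\exp(-bk^{1-\sigma})&\sigma<1,\\ a\,k^{-b}&\sigma=1.\end{cases}$$

The exponent comes from a counting argument. A tree with $k$ vertices cannot cover an $s$-dimensional distribution at scales much smaller than $k^{-1/s}$. Hence $N$ useful vertices should attract about $k\cdot Nk^{-d/s}$ of the next $k$ samples. Each thin stage thus multiplies the supply of useful vertices by $k^{-(d/s-1)}$, while a thick stage restores a supply of order $k$.

The obstacle is that the rest of the tree depends on the useful vertices and could concentrate around them. We overcome it by a deferred-decision argument: until a vertex is selected, deleting it changes nothing else in the tree.

### 4.3 Probabilistic Guarantees on the Function Call `nearest_neighbor`

Decrease $p$ so that $p\le p_\star$ for all regimes, and fix $i\in\{1,\dots,L\}$. By (1), an extension from $x\in B_{i-1}$ can be generated with a coin whose probability of heads is $p$. On heads, the child is drawn from $\kappa_i(x,\cdot)$. On tails, the sub-probability kernel $(P-p\kappa_i)/(1-p)$ is used. This does not change the law of HyRRT. We refer to these outcomes as the *heads of stage $i$*.

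In the next two lemmas, $\tau,\ell,N$ are positive integers, and $K$ is an integer no smaller than $\tau+\ell$ plus the number of initial vertices.

**Lemma 2.** *Let stage $i$ be thin and satisfy (3). Mark the vertices produced by its first $N$ heads. Let $H$ be the event that all $N$ exist after $\tau$ iterations. Let $S$ be the number of distinct marked vertices selected in the first $\tau+\ell$ iterations. Put*
$$r:=\tfrac12(2^8MK)^{-1/s_i},\qquad \Lambda:=p^2r^{d_i}N\ell/4 .$$
*Then*
$$\operatorname{Prob}(H,\ S<\Lambda/8)\le3e^{-\Lambda/8},\tag{4}$$
$$\operatorname{Prob}(H,\ S\ge1)\ge\frac{\Lambda}{1+\Lambda}\big(\operatorname{Prob}(H)-2^{-N}\big).\tag{5}$$
*If $N=1$, the term $2^{-N}$ in (5) can be replaced by $\operatorname{Prob}(H)/2$.*

*Proof.* See Appendix A.

**Lemma 3.** *Let $i$ be a reset stage. Mark the vertices produced by the first $N'$ heads of stage $i-1$, for any $N'$. Let $H$ be the event that at least $N$ marked vertices have a child after $\tau$ iterations. Let $S$ be the number of marked vertices having a child that is selected in the first $\tau+\ell$ iterations. Then (4) and (5) hold with*
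$$r:=\min\big\{\tfrac12(2^{12K/N}MK)^{-1/s_i},\ \Delta_i/3\big\},\qquad\Lambda:=p^2r^{d_i}N\ell/4 .$$

*Proof.* See Appendix B.

### 4.4 Proof of Theorem 1

Start from any tree with at most $\ell$ vertices, one of which lies in $A_0$. Run $L\ell$ iterations and put $K:=(L+1)\ell$. Below, $c$ denotes a positive constant that may change between occurrences. All constants are independent of $\ell$ and of the starting tree, and $o(1)$ terms tend to zero as $\ell\to\infty$, uniformly in that tree.

We choose constants $\beta_i\in(0,1]$ successively and define:

- $E_i$, the event that at least $\beta_i\ell^{1-\sigma_i}$ of the first $(i+1)\ell$ iterations select a vertex in $B_i$;
- $N_i:=\lceil p\beta_{i-1}\ell^{1-\sigma_{i-1}}/4\rceil$;
- $H_i$, the event that at least $N_i$ heads of stage $i$ occur in the first $i\ell$ iterations, with $H_0$ the sure event.

The probability of $E_i$ does not depend on which stage's coins are used to generate the run. The event $H_L$ implies success. We estimate these probabilities in order.

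**From selections to heads.** Apply Lemma 1 with a filtration that reveals each selection before its coin. This gives
$$\operatorname{Prob}(H_i)\ge\operatorname{Prob}(E_{i-1})-\exp(-c\ell^{1-\sigma_{i-1}}).\tag{6}$$
If $\sigma_{i-1}=1$, then $N_i=1$, and the first coin alone gives
$$\operatorname{Prob}(H_i)\ge p\operatorname{Prob}(E_{i-1}).\tag{7}$$

**Thick stages.** On $H_i$, some vertex $y$ lies in $A_i$ after $i\ell$ iterations. A sample of regime $\star_i$ in $y+\rho\mathbb B$ selects a vertex of $X_{\star_i}$ within $2\rho$ of $y$, which lies in $B_i$. Each later iteration therefore selects a vertex in $B_i$ with conditional probability at least $p^2$. With $\beta_i:=p^2/4$, Lemma 1 gives
$$\operatorname{Prob}(E_i)\ge\operatorname{Prob}(H_i)-e^{-c\ell}.\tag{8}$$

**Thin stages satisfying (3).** Apply Lemma 2 with $\tau=i\ell$ and $N=N_i$. Then
$$\Lambda\ge c\,\ell^{-d_i/s_i}\,\ell^{1-\sigma_{i-1}}\,\ell=c\,\ell^{1-\sigma_i}.$$
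Choose $\beta_i$ so that $\beta_i\ell^{1-\sigma_i}\le\Lambda/8$ for all $\ell$. By (4),
$$\operatorname{Prob}(E_i)\ge\operatorname{Prob}(H_i)-3\exp(-c\ell^{1-\sigma_i}).\tag{9}$$
If $\sigma_i=1$, then $S\ge1$ implies $E_i$, and $\Lambda\ge c$. Also, either $N_i\to\infty$ or $N_i=1$ for all $\ell$. Thus (5) gives
$$\operatorname{Prob}(E_i)\ge c\operatorname{Prob}(H_i)-o(1).\tag{10}$$

**Reset stages.** Here $\sigma_{i-1}=0$. Keep the marks used at stage $i-1$, and redefine $H_i$ as the event that at least $N_i$ of them have a child after $i\ell$ iterations.

By (4) at stage $i-1$, outside an event of probability at most $3e^{-c\ell}$, the event $H_{i-1}$ implies that at least $\beta_{i-1}\ell$ distinct marked vertices have been selected by then. Each first selection produces a child with conditional probability at least $p$. By Lemma 1,
$$\operatorname{Prob}(H_i)\ge\operatorname{Prob}(H_{i-1})-4e^{-c\ell},$$
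which replaces (6). Since $K/N_i$ is bounded, the radius in Lemma 3 is at least $c\ell^{-1/s_i}$. That lemma gives (9) and (10) as before.

**The case $\sigma<1$.** Every exponent in (6), (8), and (9) is at least $1-\sigma$. Adding the errors bounds the failure probability by $7L\exp(-c\ell^{1-\sigma})$. Take $\ell=\lfloor k/L\rfloor$, and enlarge $a$ to cover small $k$.

**The case $\sigma=1$.** Use (7) and (10) wherever the exponent in (6) or (9) is zero. Each step loses at most a constant factor and an $o(1)$ term. Hence there are $\eta\in(0,1)$ and $\ell_0$ such that $\operatorname{Prob}(H_L)\ge\eta$ for all $\ell\ge\ell_0$ and all permitted starting trees. We may take $\ell_0$ at least the number of roots.

Run successive rounds with $\ell_j:=(L+1)^j\ell_0$, for $j=0,1,\dots$. Round $j$ starts with at most $\ell_j$ vertices, so it succeeds with conditional probability at least $\eta$. The first $j$ rounds take fewer than $\ell_j$ iterations in total. Therefore $F(\ell_j)\le(1-\eta)^j$. Since $F$ is nonincreasing, $F(k)\le ak^{-b}$. ∎

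## 5 Sharpness of the Threshold

### 5.1 A Matching Lower Bound

**Theorem 2.** *Let $n\ge2$, $s_1,\dots,s_m\in\{1,\dots,n-1\}$, and $\sigma:=\sum_{i=1}^m(n/s_i-1)$. There is a motion planning problem in $\mathbb R^n$ with the following properties, under the standard settings and for any roots and any $T_{\max}>0$.*

1. *The sets $C,D$ are compact, the maps $f,g$ are smooth, and $X_u=\emptyset$. The sets $X_0,C',D',U_C,U_D$ have finite positive measure. There is a motion plan with piecewise-constant input and positive safety clearance.*
2. *There is a corridor whose thin stages are consecutive and have types $(s_1,n),\dots,(s_m,n)$.*
3. *If $\sigma\le1$, then $F(k)=\exp(-k^{1-\sigma+o(1)})$.*
4. *If $\sigma>1$, then $\lim_{k\to\infty}F(k)>0$. In this case, $f$ can be taken constant and $g$ polynomial on each connected component of $D$.*

**Remark 2.** In any corridor, $L$ successive random extensions from the root in $A_0$ reach $X_f$ with probability at least $p^L$. Repeated blind simulation therefore solves the problems in item 4 almost surely. The failure is caused by nearest-neighbor selection. ▲

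### 5.2 Shielding of Thin Stages

The proof surrounds each thin stage with useless vertices. Let $Q_i:=a_i+Q$, for $0\le i\le m$, be cubes with $Q_0$ disjoint from the others. The cubes $Q_1,\dots,Q_m$ need not be distinct. For $i\ge1$, let $z_i(x)$ denote the last $n-s_i$ coordinates of $x-a_i$, and let $\Sigma_i\subset\{x\in Q_i:z_i(x)=0\}$ be Borel.

**Lemma 4.** *For every $\sigma'<\sum_i(n/s_i-1)$ there is $\epsilon\in(0,1)$, depending only on $\sigma'$ and the dimensions, with the following property. Suppose that the roots lie in $Q_0$ and the samplers have bounded densities. Suppose also that, for some $c_0>0$, the following hold almost surely as long as no vertex in $\Sigma_m$ has been selected.*

*S1) Each iteration selects a vertex in $Q_0$ with conditional probability at least $c_0$. For all $x\in Q_0$ and $i\ge1$, the measure $P(x,\cdot)$ dominates the measure on $Q_i$ with density $c_0|z_i|^{-(1-\epsilon)(n-s_i)}$.*

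*S2) Once every cube contains a vertex, a vertex in $Q_i$, $i\ge1$, is selected only if the sample lies in $Q_i$ and no vertex in $Q_i$ is closer to it.*

*S3) For $1\le i<m$, every vertex in $\Sigma_{i+1}$ has its parent in $\Sigma_i$. No vertex lies in $X_f$.*

*Then there is $b>0$ such that $F(k)\ge\exp(-b\,k^{\max\{0,1-\sigma'\}})$ for all $k\ge1$.*

*Proof.* See Appendix C.

To verify S1, let $w$ be uniform on $[-1,1]$. Then $\zeta(w)$ has density
$$\frac1{2|z|\,(1+\ln(1/|z|))^2}\ \ge\ c_\epsilon|z|^{\epsilon-1},\qquad 0<|z|\le1,\tag{11}$$
for every $\epsilon\in(0,1)$ and some $c_\epsilon>0$. The density of $w^\nu$ satisfies a lower bound of the same form if $\nu\ge1/\epsilon$ is odd. Taking the product over $n-s_i$ coordinates gives the bound required in S1.

### 5.3 Proof of Theorem 2

Let $a_i:=10ni\,e_1$ and $Q_i:=a_i+Q$ for $0\le i\le m+1$. The input is
$$(v,\theta)\in U:=Q\times\bigcup_{j=0}^m[2j,2j+1].$$
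Set
$$C:=Q_{m+1}\times U,\quad D:=\bigcup_{i=0}^mQ_i\times U,\quad f:=e_n,\quad X_0:=Q_0,\quad X_f:=\operatorname{int}Q_{m+1}.$$
With $\pi_i(v):=(v_1,\dots,v_{s_i},0,\dots,0)$, define
$$g:=\begin{cases}
a_1+\pi_1(v)&x\in Q_0,\ \theta\in[0,1],\\
a_j+(v_1,\dots,v_{s_j},\zeta(v_{s_j+1}),\dots,\zeta(v_n))&x\in Q_0,\ \theta\in[2j,2j+1],\ j\ge1,\\
a_{i+1}+\pi_{i+1}(v)+\frac{|z_i(x)|^2}{n}e_n&x\in Q_i,\ 1\le i<m,\\
a_{m+1}-\big(1+\frac{|z_m(x)|^2}{n}\big)e_n&x\in Q_m.
\end{cases}$$
The components of $D$ are disjoint compact boxes, so $g$ has a smooth extension. Put $\Sigma_i:=\{x\in Q_i:z_i(x)=0\}$.

**The corridor.** Take $\rho=1/4$ and $A_0=B_0=Q_0$. For $1\le i\le m$, take $A_i=\Sigma_i$ and let $\kappa_i$ be uniform on $\Sigma_i$. Stages $0,\dots,m$ use regime $d$, and stage $i\in\{1,\dots,m\}$ is thin of type $(s_i,n)$.

Every jump from $\Sigma_m$ lands in $A_{m+1}:=\{a_{m+1}-e_n\}$. From any point of $B_{m+1}:=C'\cap(A_{m+1}+\frac12\mathbb B)$, a flow with duration in $(0,1)$ ends in $A_{m+2}:=X_f$. Thus stage $m+1$ is thick in regime $c$. Following this corridor from $a_0$ also gives the plan in item 1. This proves items 1 and 2.

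**The lower bound.** The distance between any two cubes exceeds their diameter. Hence a sample of regime $d$ in an occupied cube selects a vertex of that cube. Together with (11), this gives S1 for every $\epsilon$, as well as S2.

The second branch of $g$ almost surely misses every $\Sigma_j$. The third reaches $\Sigma_{i+1}$ only from $\Sigma_i$, and the fourth reaches $C'$ only from $\Sigma_m$. This gives S3.

If $\sigma\le1$, combine Theorem 1 with Lemma 4 and let $\sigma'\uparrow\sigma$. If $\sigma>1$, apply Lemma 4 with $\sigma'=1$. Only one value of $\epsilon$ is needed in this case, so $\zeta$ can be replaced by a sufficiently high odd power. ∎

## 6 The Critical Flow Duration in the Rail Example

In the guarantee of [1], any $T_{\max}>0$ is allowed. Without inflation, this parameter can decide completeness.

**Theorem 3 (Example 1, revisited).** *Use the standard settings in Example 1, and put*
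$$m:=\lfloor1/T_{\max}\rfloor+1,\qquad\sigma:=m(n-s)/s.$$
*HyRRT is probabilistically complete if and only if $\sigma\le1$, or equivalently,*
$$T_{\max}\Big\lfloor\frac{s}{n-s}\Big\rfloor>1.$$
*In that case, $F(k)=\exp(-k^{1-\sigma+o(1)})$.*

*Proof.* Note that $(m-1)T_{\max}\le1<mT_{\max}$. Choose $\Delta$ with $1/m<\Delta<\min\{T_{\max},2/m\}$. For $1\le i\le m+1$, let
$$A_i:=\{(y,0):|y-(i-1)\Delta e_1|_\infty\le\eta\},$$
and further restrict $A_1$ to $y_1\le0$. For small $\eta>0$, we have $A_1,\dots,A_m\subset Q$, $A_{m+1}\subset\Gamma\cap X_f$, and $\Delta+2\eta<T_{\max}$.

Fix $(y,0)\in A_i$ with $i\le m$, and a duration $t\in[\Delta+2\eta,T_{\max}]$. The point $(y+tv,0)$ is uniform on an $s$-dimensional cube containing $A_{i+1}$. When it lies in $A_{i+1}$, the whole flow stays in the convex set $\Gamma$. Thus (1) holds with $\kappa_{i+1}$ uniform on $A_{i+1}$. The first branch of $g$ gives (1) with $\kappa_1$ uniform on $A_1$ and the thick stage $A_0=B_0=Q_0$. We obtain a corridor with $m$ thin stages of type $(s,n)$, so Theorem 1 applies when $\sigma\le1$.

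For the lower bound, take $Q_1=\dots=Q_m=Q$ and
$$\Sigma_1:=Q\cap\Gamma,\qquad\Sigma_i:=\{x\in\Sigma_1:y_1>(i-2)T_{\max}\}\quad(2\le i\le m).$$
Regime $d$ always selects a root, so (11) gives S1 for every $\epsilon$. Samples of regime $c$ lie in $Q$ almost surely, which gives S2.

Almost surely, a jump reaches the rail only at $y_1\le0$. A flow preserves $z$ and increases $y_1$ by at most $T_{\max}$. Since $1-T_{\max}\ge(m-2)T_{\max}$, the first vertex in $X_f$ must have its parent in $\Sigma_m$, and S3 follows. Lemma 4 now gives the remaining claims, as in Section 5.3. ∎

For a rail of dimension $n-1$, the critical duration is $1/(n-1)$. For a one-dimensional rail in $\mathbb R^3$, HyRRT is incomplete for every $T_{\max}$.

**Remark 3.** Theorem 1 also gives a repair. Add a third regime that samples uniformly from $\Gamma$ and has constraint set $\mathbb R^n$. The thin stages then have type $(s,s)$, so $F(k)\le ae^{-bk}$ for every $T_{\max}>0$. The returned plans solve the original system. ▲

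## Appendix A: Proof of Lemma 2

We drop the stage index. Choose a Borel map $G$ such that $G(x,\xi)$ has law $\kappa(x,\cdot)$ when $\xi$ is uniform on $[0,1]$. Generate the $j$th marked vertex as $y_j=G(x_j,\xi_j)$, where $x_j$ is its parent and $\xi_1,\dots,\xi_N$ are independent and uniform.

Collect all other randomness of iteration $k$, including the coin, in an independent variable $\omega_k$. Let $\mathcal G_k$ be generated by all the $\xi_j$ and by $\omega_1,\dots,\omega_k$.

After $k$ iterations, call an existing marked vertex *waiting* if it has never been selected. A waiting vertex is *blocked* if it is within $2r$ of a vertex that is not waiting, or of an older waiting vertex. Call $k\in\{\tau,\dots,\tau+\ell-1\}$ *bad* if $H$ holds and at least $N/4$ vertices are blocked.

**Bad times are rare.** Fix $k$ and a set $J\subset\{1,\dots,N\}$ of size $\lceil N/4\rceil$. Define an auxiliary run with the same randomness, in which the marked vertices with indices in $J$ are counted but not inserted. This run is independent of $(\xi_j)_{j\in J}$.

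Let $H'$ be the event that the auxiliary run has at least $N$ heads by iteration $\tau$. On $H'$, let $x_j'$ be the corresponding parents and put $y_j':=G(x_j',\xi_j)$. Given the auxiliary run, the points $y'_j$, $j\in J$, are independent with laws $\kappa(x'_j,\cdot)$.

Suppose that $H$ holds and all members of $J$ are blocked at time $k$. None of them has been selected. Deleting vertices that are not selected does not change the outcome of Step 2, including its tie rule. By induction, the two runs make the same selections through iteration $k$. Hence $H'$ holds and $y'_j=y_j$ for $j\in J$.

Each such $y_j'$ is therefore within $2r$ of a vertex of the auxiliary tree at time $k$, or of some $y'_{j'}$ with $j'\in J$ and $j'<j$. Condition on the auxiliary run and reveal the points $y'_j$ in increasing order. By (3), each meets this requirement with conditional probability at most $KM(2r)^s=2^{-8}$. Summing over $J$ gives
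$$\operatorname{Prob}(k\text{ is bad})\le2^N\,2^{-8N/4}=2^{-N}.\tag{12}$$
If $N=1$, the runs agree until the first head, so $H'=H$. The bound then improves to $2^{-8}\operatorname{Prob}(H)\le\operatorname{Prob}(H)/2$.

**Other times give progress.** Suppose that $H$ holds, $k$ is not bad, and fewer than $N/2$ marked vertices have been selected. Then at least $N/4$ waiting vertices are unblocked, and their balls of radius $r$ are disjoint.

A sample of regime $\star$ in one of these balls selects a vertex within $2r$ of its center. That vertex must be waiting. Since $r\le1$, condition (2) gives
$$\operatorname{Prob}(\text{iteration }k+1\text{ selects a waiting vertex}\mid\mathcal G_k)\ge p\cdot\frac N4\cdot pr^d=\frac\Lambda\ell.\tag{13}$$

**Proof of (4).** Since $r^d\ell\le r^sK\le1$, we have $\Lambda\le N/4$. By (12) and Markov's inequality, the probability of at least $\ell/2$ bad times is at most $2^{1-N}\le2e^{-\Lambda/8}$.

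On the rest of $H\cap\{S<\Lambda/8\}$, the conditional probabilities in (13) sum to at least $\Lambda/2$, while fewer than $\Lambda/8$ waiting vertices are selected. By Lemma 1, this has probability at most $e^{-\Lambda/8}$.

**Proof of (5).** Put $\pi:=\operatorname{Prob}(H,\ S\ge1)$. For each $k\in\{\tau,\dots,\tau+\ell-1\}$, consider the event that $H$ holds, $k$ is not bad, and no marked vertex has yet been selected. It has probability at least $\operatorname{Prob}(H)-\pi-2^{-N}$.

On this event, (13) bounds from below the probability that the first selection of a marked vertex occurs at iteration $k+1$. These outcomes are disjoint for different $k$, so
$$\pi\ge\Lambda\big(\operatorname{Prob}(H)-\pi-2^{-N}\big).$$
Rearranging proves (5). For $N=1$, use the improved form of (12). ∎

## Appendix B: Proof of Lemma 3

Generate the marked vertices $y_j$ from $\kappa_{i-1}$ as in Appendix A. All children of $y_j$ have state $\gamma(y_j)$. Moreover, $A_{i-1}\cap B_{i-2}=\emptyset$, because a measure concentrated at one point cannot dominate the nonatomic measure $p\kappa_{i-1}(x,\cdot)$. Thus selecting a marked vertex never triggers a coin toss.

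Now call a marked vertex *waiting* if it has a child but none of its children has been selected. Call a waiting vertex $y_j$ *blocked* if $\gamma(y_j)$ is within $2r$ of either

- a vertex that is not a child of a waiting vertex, or
- a child of an older waiting vertex.

Define bad times as before. We may assume $N\le K$, since otherwise $H$ is empty.

Fix $k$, a set $J\subset\{1,\dots,K\}$ of $\lceil N/4\rceil$ mark indices, and a set $I\subset\{1,\dots,k\}$. Define an auxiliary run that omits the marked vertices in $J$ and is idle at the iterations in $I$. This run is independent of $(\xi_j)_{j\in J}$.

Suppose that, in the true run, all members of $J$ are blocked at time $k$, and $I$ is exactly the set of iterations up to $k$ that select them. None of their children has been selected. By induction, the true tree consists of the auxiliary tree, the members of $J$, and their children. The parents of the members of $J$ agree in the two runs.

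Since $2r<\Delta_i$, no member of $J$ is within $2r$ of any $\gamma(y_j)$. Hence each $\gamma(y_j)$, $j\in J$, is within $2r$ of the auxiliary tree or of some $\gamma(y_{j'})$ with $j'\in J$ and $j'<j$.

As in Appendix A, condition on the auxiliary run and reveal the points $\gamma(G(x'_j,\xi_j))$ in order. By item 4 of Definition 3, each meets this requirement with conditional probability at most $KM(2r)^{s_i}\le2^{-12K/N}$. Summing over $J$ and $I$ gives
$$\operatorname{Prob}(k\text{ is bad})\le2^K\,2^K\,2^{-3K}\le2^{-N}.$$
This is (12).

The balls $\gamma(y_j)+r\mathbb B$ of the unblocked waiting vertices are disjoint. A sample of regime $\star_i$ in one of them selects a child of a waiting vertex, which increases the count defining $S$. Thus (13) holds for such selections whenever $H$ holds, $k$ is not bad, and that count is below $N/2$. The proofs of (4) and (5) then apply unchanged. ∎

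## Appendix C: Proof of Lemma 4

Choose $\alpha_i\in(0,n/s_i-1)$ with $\sum_i\alpha_i\ge\sigma'$ and with no partial sum $\alpha_1+\dots+\alpha_i$ equal to $1$. Choose $\epsilon\in(0,1)$ such that
$$(1+\alpha_i)(s_i+n\epsilon)<n\qquad\text{for all }i.\tag{14}$$
The symbols $\lesssim$ and $\gtrsim$ hide positive constants independent of $k$.

**Conditioning on failure.** Given the tree after $k$ iterations, let $h_i(k)$ be the probability that the next iteration selects a vertex in $\Sigma_i$. Let $\mathbb E^*$ denote expectation for the process in which each iteration, given the past, is conditioned not to select a vertex in $\Sigma_m$.

By S1, $h_m\le1-c_0$. The conditioning therefore multiplies one-step probabilities by at most $1/c_0$, and it does not decrease the probability of any extension from $Q_0$. Using S3, the bound $\ln(1-h)\ge-h/(1-h)$, and Jensen's inequality, we obtain
$$F(k)\ge\mathbb E^*\prod_{j<k}(1-h_m(j))\ge\exp\Big(-\frac1{c_0}\sum_{j<k}\mathbb E^*h_m(j)\Big).\tag{15}$$
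The rest of the proof concerns the conditioned process.

**Formation of the shield.** Fix $k\ge1$ and put $r_i:=k^{-(1+\alpha_i)/n}$. Take a maximal $r_i$-separated subset of the tube $\{x\in Q_i:|z_i(x)|\le3r_i\}$. It has $\lesssim r_i^{-n}$ points.

For each such point $w$, the set $Q_i\cap(w+r_i\mathbb B)$ has volume $\gtrsim r_i^n$, and $|z_i|\le4r_i$ on it. By S1, each iteration adds a vertex to this set with conditional probability $\gtrsim r_i^{s_i+n\epsilon}$.

Let $W_k$ be the event that all these sets, for all $i$, contain vertices after $k$ iterations. By (14), $kr_i^{s_i+n\epsilon}$ is a positive power of $k$. A union bound shows that the probability of $W_k^c$ decays faster than every power of $k$.

**Effect of the shield.** On $W_k$, every point of the $i$th tube is within $2r_i$ of a vertex in $Q_i$. Let $x\in\Sigma_i$ and $q\in Q_i$ satisfy $|q-x|>3r_i$. The point of the segment $[x,q]$ at distance $3r_i$ from $x$ lies in the tube. Hence some vertex in $Q_i$ is within $|q-x|-r_i$ of $q$.

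By S2, a vertex in $\Sigma_i$ can thus be selected only by samples within $3r_i$ of it. Let $V_i(k)$ count the vertices in $\Sigma_i$ after $k$ iterations. Since the samplers have bounded densities,
$$h_i(k)\lesssim V_i(k)\,k^{-1-\alpha_i}+\mathbf 1_{W_k^c}.\tag{16}$$

**Propagation through the stages.** We have $V_1(k)\le k$, and S3 gives
$$\mathbb E^*V_{i+1}(k)\le\frac1{c_0}\sum_{j<k}\mathbb E^*h_i(j)\qquad(i<m).\tag{17}$$
Put $\lambda_0:=1$ and $\lambda_i:=\max\{0,1-\alpha_1-\dots-\alpha_i\}$. Suppose that $\mathbb E^*V_i(k)\lesssim k^{\lambda_{i-1}}$, as holds for $i=1$. Then (16) gives $\mathbb E^*h_i(k)\lesssim k^{\lambda_{i-1}-\alpha_i-1}$. Since $\lambda_{i-1}\ne\alpha_i$, summation yields
$$\sum_{j<k}\mathbb E^*h_i(j)\lesssim k^{\lambda_i}.$$
By (17), the induction continues up to $i=m$. Finally, $\lambda_m\le\max\{0,1-\sigma'\}$, and (15) proves the lemma. ∎
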